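# A MIDPOINT PROOF OF CONVERGENCE FOR THE PARTIAL REGULARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Konnov's convergence theorems for the partial Browder–Tikhonov regularization of a solvable monotone equilibrium problem in a reflexive Banach space. We keep his convexity and continuity assumptions and his uniformly monotone, uniformly bounded regularizing term. The variable that is not regularized must stay bounded, or the cost bifunction must be uniformly monotone in it. The proof tests two subsequences at the midpoint of their weak limits, and so obtains strong convergence without any existence or uniqueness result for the bilevel problem that describes the limit.

*2020 Mathematics Subject Classification.* 47J20, 65J20, 65K10.

*Key words and phrases.* Monotone bifunctions, partial regularization, strong convergence.

## 1. Introduction

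Consider a set $U$ in a product $E=X\times Y$ of real Banach spaces and an *equilibrium bifunction* $f:U\times U\to\mathbb R$, that is, one which vanishes on the diagonal. The associated equilibrium problem (EP) asks for $u^*\in U$ with

$$f(u^*,v)\ge 0\quad\forall v\in U. \tag{1}$$

We write $U^*$ for its solution set and $K$ for the projection of $U^*$ onto $X$; see [1] for background. Partial regularization perturbs (1) by a bifunction $h$ on $X$ alone. For $\varepsilon>0$, one seeks $u^\varepsilon=(x^\varepsilon,y^\varepsilon)\in U$ with

$$f(u^\varepsilon,v)+\varepsilon h(x^\varepsilon,z)\ge0\quad\forall v=(z,w)\in U. \tag{2}$$

Under the assumptions listed in Section 2, Konnov [2] proved that $x^\varepsilon$ converges strongly, as $\varepsilon\to0$, to the point $\bar x\in K$ satisfying

$$h(\bar x,z)\ge0\quad\forall z\in K, \tag{3}$$

provided that $U$ is bounded in $y$ or $f$ is uniformly monotone in $y$. Regularization in all the variables had been studied by Browder [3] for variational inequalities and in [4, 5] for EPs. For a nonmonotone finite-dimensional variant of the partial method, see [6].

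The convergence proofs known to us rely on the existence or the uniqueness of a solution of the bilevel problem (3); see e.g. [7, Section 3.1] for a recent instance in Hilbert space. In [2], problem (3) is first solved by the Blum–Oettli existence theorem [1]. The solution sets of (2) and (3) are then described, and $x^\varepsilon$ is compared with the solution of (3). The unbounded case has its own coercivity analysis and its own estimates.

Here we compare two subsequences with each other. A single convexity inequality at the midpoint of their weak limits shows both that the limits agree and that the convergence is strong. Property (3) is read off afterwards, and the unbounded case becomes an immediate consequence of the bounded one. This proves Theorems 3.1 and 3.2 and Corollary 3.1 of [2] in full, using only standard facts about weak convergence.

The midpoint step is modelled on the classical proof that minimizing sequences of a uniformly convex function are Cauchy, although nothing is minimized here. The other ingredients are known, and we prove them for completeness. The a priori estimate and the treatment of weak limit points follow [2, 3]. The passage to (3) by Minty's lemma is the usual argument for the viscosity principle; cf. [4].

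## 2. Definitions and Auxiliary Results

Put $\Delta(u,v)=-f(u,v)-f(v,u)$. The bifunction $f$ is *monotone* if $\Delta\ge0$, and the same term applies to other bifunctions. A function is *hemicontinuous* if it is continuous along line segments. By a *gauge* we mean a continuous, strictly increasing, unbounded function on $[0,\infty)$ that vanishes at $0$. The assumptions of [2] are as follows.

**(A1)** *The spaces $X$ and $Y$ are reflexive, and $U\subseteq X\times Y$ is nonempty, closed and convex.*

**(A2)** *The equilibrium bifunction $f$ is monotone, hemicontinuous in its first argument, and convex and lower semicontinuous in its second.*

**(A3)** *$U^*\neq\emptyset$.*

**(H1)** *The equilibrium bifunction $h:X\times X\to\mathbb R$ is hemicontinuous in its first argument, and convex and lower semicontinuous in its second. For all $x,z\in X$,*

$$h(x,z)+h(z,x)\le-\theta(\|x-z\|)\|x-z\|,\qquad |h(z,x)|\le\sigma(\|z\|)\|x-z\|,$$

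*where $\theta$ is a gauge and $\sigma$ is nondecreasing, with $\sigma(0)=0<\sigma(t)$ for $t>0$.*

These two inequalities are called *uniform monotonicity* and *uniform boundedness*. We call $f$ *uniformly monotone in $y$* if, for some gauge $\beta$,

$$\Delta(u,v)\ge\beta(\|y-w\|)\|y-w\|\quad\forall u=(x,y),\ v=(z,w)\in U. \tag{4}$$

Let $Y_U$ be the projection of $U$ onto $Y$. We abbreviate

$$\omega(t)=t\,\theta(t),\qquad f_\varepsilon(u,v)=f(u,v)+\varepsilon h(x,z).$$

Since $\omega$ is a gauge, $\omega(t_k)\to0$ implies $t_k\to0$.

A *weak limit point* of a sequence is the weak limit of a subsequence. In a reflexive space, bounded sequences have weak limit points and bounded closed convex sets are weakly compact. Also, closed convex sets are weakly closed, so convex lower semicontinuous functions on them are weakly lower semicontinuous.

The first lemma is Minty's [8], in its form for bifunctions (see [1]). The set in it need not be closed.

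**Lemma 2.1.** *Let $g$ be a monotone equilibrium bifunction on a convex set $C$, hemicontinuous in its first argument and convex in its second. For $p\in C$,*

$$g(p,v)\ge0\quad\forall v\in C\qquad\Longleftrightarrow\qquad g(v,p)\le0\quad\forall v\in C.$$

*In particular, $U^*$ and $K$ are convex under* **(A1)** *and* **(A2)**.

*Proof.* Monotonicity gives the forward implication. For the converse, let $p_t=(1-t)p+tv$ with $0<t\le1$. Then

$$0=g(p_t,p_t)\le(1-t)g(p_t,p)+t\,g(p_t,v)\le t\,g(p_t,v).$$

Divide by $t$ and let $t\to0$. The last assertion holds because the right-hand condition defines a convex set of points $p$. □

The second lemma is the a priori estimate of [2], with the term $\Delta$ retained.

**Lemma 2.2.** *Assume* **(A1)**, **(A2)** *and* **(H1)**, *and fix $v=(z,w)\in U^*$. There is a constant $c$ such that, for all $\varepsilon>0$ and all $u=(x,y)\in U$ with $f_\varepsilon(u,v)\ge0$,*

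$$\omega(\|x-z\|)\le-h(z,x), \tag{5}$$

$$\|x-z\|\le c,\qquad \Delta(u,v)\le c\,\varepsilon. \tag{6}$$

*Proof.* The sum of $f(v,u)\ge0$ and $f_\varepsilon(u,v)\ge0$ is $\Delta(u,v)\le\varepsilon h(x,z)$. Hence **(H1)** yields

$$\omega(\|x-z\|)+\Delta(u,v)/\varepsilon\le-h(z,x)\le\sigma(\|z\|)\|x-z\|.$$

Both terms on the left are nonnegative, so (5) holds. Choose $r$ with $\theta(r)>\sigma(\|z\|)$. The same inequality gives first $\|x-z\|\le r$ and then $\Delta(u,v)\le\varepsilon r\sigma(\|z\|)$. □

The next proposition shows that the method is well defined; the convergence proofs do not use it. Its proof combines Minty's finite intersection argument [8], the sum-of-squares device for matrix games [9], and a standard truncation (cf. [1]).

**Proposition 2.1.** *Assume* **(A1)**–**(A3)** *and* **(H1)**. *If $Y_U$ is bounded or (4) holds, then (2) has a solution for every $\varepsilon>0$.*

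*Proof.* The bifunction $g=f_\varepsilon$ has the properties in **(A2)**. Fix $u^*\in U^*$. The set $\{u\in U: g(u,u^*)\ge0\}$ contains $u^*$, and by (6) it is bounded in either case. Choose $R$ so that it lies in the open ball $\|u\|<R$, and put $C=\{u\in U:\|u\|\le R\}$.

Given $v_1,\dots,v_n\in C$, let $A$ be the matrix with entries $g(v_i,v_j)$. Let $\lambda$ minimize $|(A\lambda)_+|^2$ over the unit simplex $S\subset\mathbb R^n$, where $|\cdot|$ is the Euclidean norm and the positive part is taken coordinatewise. With $\mu=(A\lambda)_+$, the first-order condition is

$$\mu^{T}A\lambda'\ge\mu^{T}A\lambda=|\mu|^2\quad\forall\lambda'\in S.$$

If $\mu\ne0$, the choice $\lambda'=\mu/\sum_i\mu_i$ gives $\mu^TA\mu>0$, contrary to the monotonicity of $g$. Thus $A\lambda\le0$, and convexity gives $g(v_i,\sum_j\lambda_jv_j)\le0$ for every $i$.

The weakly compact sets $\{p\in C:g(v,p)\le0\}$, $v\in C$, therefore have the finite intersection property, and hence a common point $p$. By Lemma 2.1, $g(p,\cdot)\ge0$ on $C$. In particular $g(p,u^*)\ge0$, so $\|p\|<R$. Thus $p$ is a local minimizer of the convex function $g(p,\cdot)$ on $U$, with value $0$. It is then a global minimizer, which is (2). □

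## 3. Convergence Results

Throughout this section $\varepsilon_k>0$, $\varepsilon_k\to0$, and $u^k=(x^k,y^k)$ is any solution of (2) with $\varepsilon=\varepsilon_k$. Lemma 2.2 then applies to $u^k$ with every $v\in U^*$.

**Theorem 3.1.** *Assume* **(A1)**–**(A3)** *and* **(H1)**, *and let $\{y^k\}$ be bounded, as it is when $Y_U$ is bounded. Then $\{x^k\}$ converges strongly to a point $\bar x$, which is the only point of $K$ satisfying (3). The sequence $\{y^k\}$ has weak limit points, and $(\bar x,\bar y)\in U^*$ for each such point $\bar y$.*

*Proof.* By (6), $\{u^k\}$ is bounded. For every $v=(z,w)\in U$, monotonicity and (2) give $f_{\varepsilon_k}(v,u^k)\le0$, whence

$$f(v,u^k)\le-\varepsilon_kh(z,x^k)\le\varepsilon_k\sigma(\|z\|)\|x^k-z\|\to0.$$

By weak lower semicontinuity and Lemma 2.1, every weak limit point of $\{u^k\}$ lies in $U^*$. As $\{y^k\}$ is bounded, every weak limit point of $\{x^k\}$ lies in $K$.

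Take any two weakly convergent subsequences $p^i\rightharpoonup p$ and $q^i\rightharpoonup q$ of $\{x^k\}$. The midpoint $m=(p+q)/2$ belongs to the convex set $K$. By (5) and the convexity of $h(m,\cdot)$,

$$\omega(\|p^i-m\|)+\omega(\|q^i-m\|)\le-h(m,p^i)-h(m,q^i)\le-2h\Big(m,\frac{p^i+q^i}{2}\Big). \tag{7}$$

Since $(p^i+q^i)/2\rightharpoonup m$, the upper limit of the right-hand side is at most $-2h(m,m)=0$. Hence both subsequences converge strongly to $m$. Thus all weakly convergent subsequences of $\{x^k\}$ converge strongly to one point $\bar x\in K$. Every subsequence contains a weakly convergent one, so $x^k\to\bar x$. The assertion about $\{y^k\}$ now follows from its boundedness and the first paragraph.

Finally, (5) gives $h(z,x^k)\le0$, and so $h(z,\bar x)\le0$, for every $z\in K$. Lemma 2.1 on $K$ yields (3). If $x'\in K$ also satisfies (3), then $\omega(\|x'-\bar x\|)\le-h(x',\bar x)-h(\bar x,x')\le0$, so $x'=\bar x$. □

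This contains [2, Theorem 3.1], where $\bar x$ is denoted by $x_n^*$. The other two convergence results of that paper follow directly.

**Corollary 3.1.** *In addition to the assumptions of Theorem 3.1, let $\Delta(u,v)>0$ whenever $u,v\in U$ have different $Y$-components. Then $x^k\to\bar x$ strongly and $y^k\rightharpoonup y^*$, where $(\bar x,y^*)\in U^*$ and (3) holds.*

*Proof.* For $u,v\in U^*$ we have $\Delta(u,v)\le0$, so all points of $U^*$ have the same $Y$-component $y^*$. By Theorem 3.1, it is the only weak limit point of the bounded sequence $\{y^k\}$. □

**Theorem 3.2.** *Assume* **(A1)**–**(A3)**, **(H1)** *and (4). Then all points of $U^*$ have the same $Y$-component $y^*$, and $\{u^k\}$ converges strongly to $(\bar x,y^*)\in U^*$, where $\bar x$ satisfies (3).*

*Proof.* For any $(x^*,y^*)\in U^*$, inequalities (4) and (6) give

$$\beta(\|y^k-y^*\|)\|y^k-y^*\|\le c\,\varepsilon_k.$$

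Hence $y^k\to y^*$ strongly, which also determines $y^*$. In particular $\{y^k\}$ is bounded, and Theorem 3.1 applies. □

In these proofs the bilevel problem (3) enters only after convergence has been established, and the same is true of the hemicontinuity of $h$. If that hypothesis is dropped and the solutions $u^k$ exist, all the conclusions of this section remain valid except the description of $\bar x$ by (3).
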